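# The Converse of the FCTN Unfolding Rank Bound: Commuting Triangles and Steiner Triple Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fully-connected tensor network (FCTN) rank bounds the ranks of the balanced unfoldings of a tensor, and this motivates the FCTN nuclear norm. We ask which tensors satisfy these bounds, and we give a complete answer near every FCTN tensor of order $N\ge4$ with injective cores. They are exactly the tensors obtained by inserting pairwise commuting operators on the triangles of the network. Hence the bounds characterize the format locally if and only if the nontrivial bonds contain no triangle. We then count the parameters that the bounds miss, when all bonds have the same sufficiently large size $R$. For $N\le65$, the largest families correspond bijectively to maximum partial Steiner triple systems. For $N\ge66$, they come instead from Schur's commutative matrix algebras. We find the exact dimension in both cases. For fourth-order tensors, the number of missed parameters is $(R^2-1)^3$ for every $R\ge2$.

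## 1. Introduction

Restoring data from incomplete and corrupted measurements usually relies on a low-rank model. Tensor ranks are hard to minimize, so many convex methods for robust tensor completion solve
$$\min_{\mathcal X,\mathcal E}\ \sum_S\alpha_S\|\mathbf X_{[S]}\|_*+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad \mathcal P_\Omega(\mathcal X+\mathcal E)=\mathcal P_\Omega(\mathcal O),\tag{1.1}$$
where $\mathcal O$ is observed on $\Omega$ and $\mathbf X_{[S]}$ is the unfolding whose rows are indexed by the modes in $S$. The regularizer sees only unfoldings. Whether their ranks describe the intended model depends on the decomposition.

For the Tucker and tensor train decompositions [3], they describe it exactly. The same holds for every tree network, and Hoşten et al. [4] recently showed that the corresponding minors generate the prime ideal of the model. These results do not cover networks with cycles.

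For tensor rings and other networks with cycles, Landsberg et al. [5] showed that the model need not be closed. Bernardi et al. [6] studied its dimension, and Bernardi and Gesmundo [7] described three-vertex networks with one mode of size two. Sarin [8] compared grid networks with the set of tensors obeying their cut bounds. On a single triangle, the cut bounds are only Tucker rank bounds, and even the singular values of the unfoldings do not identify the network [9]. Networks with general third-order tensors on their triangles appear in [10]. These works give examples, but they do not classify the tensors obeying the bounds.

The FCTN decomposition of Zheng et al. [2] joins every pair of cores, and its rank bounds the rank of every unfolding. On this basis, Liu et al. [1] proposed the FCTN nuclear norm, which is the regularizer in (1.1) with all balanced $S$, as a surrogate of the FCTN rank. This raises a converse question that, to our knowledge, has not been studied: *which tensors have the balanced unfolding ranks of an FCTN tensor?* We make three contributions.

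(i) We classify these tensors near every FCTN tensor with injective cores, for all $N\ge4$ and all bond sizes (Theorem 1). The only additional freedom consists of commuting operators on triangles.

(ii) For equal and sufficiently large bond sizes, we compute the exact dimension of this freedom and all its components of maximal dimension (Theorem 2). The answer changes form between $N=65$ and $N=66$.

(iii) For $N=4$, the order used in the experiments of [1], we obtain the dimension for every bond size $R$ (Theorem 3). We also show that tensors with the same unfolding ranks can require bonds of order $R^{4/3}$.

Section 2 fixes notation. Section 3 proves the classification, and Section 4 proves the dimension formula. Section 5 treats fourth-order tensors and discusses the scope of the results. Section 6 concludes.

## 2. Preliminaries

Let $N\ge4$, $[N]=\{1,\dots,N\}$, and $\mathbb K=\mathbb R$ or $\mathbb C$. The space $\mathbb H=\mathbb K^{I_1\times\cdots\times I_N}$ carries the Frobenius norm, and $\mathbb G=\prod_k\mathrm{GL}(I_k)$ acts on it by mode products. *Edges* and *triangles* are the subsets of $[N]$ of sizes two and three. A set $S\subset[N]$ is *balanced* if $|S|=\lfloor N/2\rfloor$. Each edge $e$ has a bond size $R_e\ge1$, and we put
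$$\hat R_k=\prod_{e\ni k}R_e,\qquad \rho_S=\prod_{|e\cap S|=1}R_e .$$
We assume $\hat R_k\le I_k$ for all $k$, as in the analysis of [1].

Let $M_e=\mathbb K\mathbf I\oplus\mathfrak{sl}_e$ be the $R_e\times R_e$ matrices, split into scalar and traceless parts. For $e=\{i,j\}$ with $i<j$, assign the row index to mode $i$ and the column index to mode $j$. Grouping indices by mode gives
$$\mathbb A:=\bigotimes_eM_e=V_1\otimes\cdots\otimes V_N\subset\mathbb H,\qquad V_k=\mathbb K^{\hat R_k}\subset\mathbb K^{I_k}.$$
The space $\mathbb A$ is an algebra under edgewise matrix multiplication. We denote its identity by $\mathcal I$.

**Definition 1 (FCTN decomposition [2]).** An FCTN tensor with bond sizes $(R_e)$ is a tensor $\mathcal I\times_1\mathbf G_1\cdots\times_N\mathbf G_N$, where $\mathbf G_k\in\mathbb K^{I_k\times\hat R_k}$ is the mode-$k$ unfolding of the $k$th core. It is *injective* if every $\mathbf G_k$ has full column rank. We write $\mathsf F$ for the closure of the set of FCTN tensors.

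Generic cores are injective, and the injective FCTN tensors form the orbit $\mathbb G\cdot\mathcal I$. The column space of the $S$-unfolding of $\mathcal I$ is
$$W_S=\bigotimes_{e\subset S}\mathbb K\mathbf I\ \otimes\bigotimes_{|e\cap S|=1}\mathbb K^{R_e},\tag{2.1}$$
which has dimension $\rho_S$. This gives the known bound.

**Lemma 1 [2].** Every $\mathcal X\in\mathsf F$ satisfies $\operatorname{rank}\mathbf X_{[S]}\le\rho_S$ for all $S$.

**Definition 2 (Unfolding variety).** $\mathsf U=\{\mathcal X\in\mathbb H:\operatorname{rank}\mathbf X_{[S]}\le\rho_S\text{ for all balanced }S\}$.

**Definition 3 (Packing).** A *packing*, or partial Steiner triple system, is a set of edge-disjoint triangles. Let $\nu(N)$ be the largest size of a packing.

**Lemma 2 [14, 15].** $\nu(N)=\lfloor\frac N3\lfloor\frac{N-1}2\rfloor\rfloor-\epsilon$, where $\epsilon=1$ if $N\equiv5\pmod 6$ and $\epsilon=0$ otherwise. In particular, $\frac13\binom N2-\nu(N)$ is at most $\frac43$ for odd $N$, and at most $\frac N6+\frac13$ for even $N$.

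We also use two facts about complex algebraic groups [16]. Every orbit is smooth and open in its closure. A connected solvable linear group acting on a nonempty projective variety has a fixed point (Borel's theorem).

## 3. Local structure of the unfolding variety

We first construct tensors in $\mathsf U$, and then show that locally there are no others.

### 3.1. Commuting triangle operators

For a triangle $t$, let $\mathbb H_t\subset\mathbb A$ have the factor $\mathfrak{sl}_e$ on the three edges of $t$ and $\mathbb K\mathbf I$ on all other edges. Put $\mathbb T=\bigoplus_t\mathbb H_t$, write its elements as $x=(x_t)$, and fix a linear order $\prec$ on the triangles.

**Definition 4 (Commuting cone).** With products taken in $\mathbb A$ in the order $\prec$, let
$$\Psi(x)=\prod_t(\mathcal I+x_t),\qquad c(x)=\sum_{t\prec u}\|[x_t,x_u]\|,\qquad \mathsf C=\{x\in\mathbb T:c(x)=0\}.$$

Two distinct triangles share at most one edge. If they share none, their commutator vanishes automatically.

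**Lemma 3.** For every $S\subset[N]$ there are a polynomial map $\Psi_S:\mathbb T\to\mathbb A$ with $\Psi_S(0)=\mathcal I$ and numbers $\varepsilon_S(t,u)\in\{0,1\}$ with the following properties.

(a) The $S$-unfolding of $\Psi_S(x)$ has rank at most $\rho_S$.

(b) $\Psi_S=\Psi$ on $\mathsf C$, and for $\|x\|\le1$,
$$\Psi(x)-\Psi_S(x)=\sum_{t\prec u}\varepsilon_S(t,u)[x_t,x_u]+O(\|x\|\,c(x)).$$

(c) Let $t=\{i,j,k\}\prec u=\{i,j,l\}$. If $S\cap(t\cup u)=\{i,k\}$ and $S'\cap(t\cup u)=\{i,l\}$, then $\varepsilon_S(t,u)\ne\varepsilon_{S'}(t,u)$.

**Proof.** Each triangle $t$ has at least two vertices on one side of the partition $(S,S^c)$. Every edge of $t$ has an endpoint on that side, and we choose one. Let a matrix in $M_e$ act by left multiplication if the chosen endpoint carries the row index, and by right multiplication otherwise. By linearity, $x_t$ then defines an operator $L_t^S$ on $\mathbb A$ that acts only on the modes of one side and satisfies $L_t^S\mathcal I=x_t$. Set
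$$\Psi_S(x)=\Big(\prod_t(\mathrm{id}+L_t^S)\Big)\mathcal I .$$
Each factor multiplies the $S$-unfolding by a matrix on the left or on the right. This proves (a).

Expand $\Psi$ and $\Psi_S$ as sums over sets of triangles. The two expansions differ only in the order of the matrices on each edge $e$. For $\Psi$ this order is $\prec$. For $\Psi_S$ it is a fixed order $\sigma_e$ on the triangles containing $e$, in which those acting on the left precede those acting on the right.

Consider exchanging two consecutive triangles $t,u$ in the order on one edge $e$. If $x_t$ and $x_u$ are elementary tensors with factors $a$ and $b$ on $e$, then $[x_t,x_u]$ is $[a,b]$ tensored with their four remaining factors, which lie on four different edges. The change in any term of the expansion is multilinear in these five matrices. Hence, for arbitrary $x$, that change is multilinear in $[x_t,x_u]$ and the other $x_v$ occurring in the term. The exchange therefore changes the sum by $[x_t,x_u]+O(\|x\|c(x))$, and does not change it on $\mathsf C$.

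We can pass from $\prec$ to $\sigma_e$ by exchanging each inverted pair once. This proves (b), with $\varepsilon_S(t,u)=1$ exactly for the inverted pairs.

In (c), consider the edge $\{i,j\}$. Under $S$, the triangle $t$ acts at $i$ and $u$ acts at $j$. Under $S'$ these roles are reversed, so the two orders are opposite. ∎

### 3.2. The classification

**Theorem 1.** For all $g\in\mathbb G$ and $x\in\mathsf C$, the tensor $g\cdot\Psi(x)$ satisfies the rank bound of Lemma 1 for every $S$.

Conversely, let $\mathcal X_0$ be an injective FCTN tensor. A neighborhood of $\mathcal X_0$ in $\mathbb H$ has analytic coordinates $(a,x,y)$, centered at $\mathcal X_0$ and with $x\in\mathbb T$, in which
$$\mathsf U=\{x\in\mathsf C,\ y=0\},\qquad \mathsf F=\{x=0,\ y=0\}.$$
The point $(a,x,0)$ equals $g(a)\cdot\Psi(x)$ for some $g(a)\in\mathbb G$.

**Proof.** The first statement follows from Lemma 3(a) and (b). For the converse we may take $\mathcal X_0=\mathcal I$, since $\mathsf U$ and $\mathsf F$ are $\mathbb G$-invariant. We decompose $\mathbb H$, construct the coordinates, and then solve the rank conditions.

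*Step 1: an orthogonal decomposition.* Split each mode as $V_k\oplus V_k^\perp$. In each resulting summand, split $M_e=\mathbb K\mathbf I\oplus\mathfrak{sl}_e$ for every edge both of whose endpoints use their $V_k$. This gives an orthogonal decomposition $\mathbb H=\bigoplus_P\mathbb H_P$. Here the *pattern* $P$ consists of the singletons $\{k\}$ that use $V_k^\perp$ and the edges that use $\mathfrak{sl}_e$. A singleton in $P$ is disjoint from all other members of $P$.

Every pattern is of exactly one of three kinds:

- a *star*, whose members have a common vertex (this includes the empty pattern);
- the three edges of a triangle $t$, in which case $\mathbb H_P=\mathbb H_t$;
- a *split* pattern, which has two disjoint members.

Accordingly, write $\mathbb H=\mathbb S\oplus\mathbb T\oplus\mathbb Y$.

By (2.1), the columns of the $S$-unfolding of a tensor in $\mathbb H_P$ lie in $W_S^\perp$ if some member of $P$ is contained in $S$, and in $W_S$ otherwise. Let $\pi_S$ be the orthogonal projection onto $W_S^\perp\otimes W_{S^c}^\perp$. Then
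$$\mathbb H_P\subset\operatorname{im}\pi_S\quad\text{if $P$ has one member inside $S$ and another inside $S^c$.}\tag{3.1}$$
Since $N\ge4$, any two disjoint members of a pattern are separated by some balanced $S$.

*Step 2: coordinates.* The tensors $\mathcal I\times_k\mathbf A$ form the space $\mathbb K^{I_k}\otimes W_{[N]\setminus\{k\}}$. This is the sum of those $\mathbb H_P$ whose members all contain $k$. Thus $\mathbb S$ is the tangent space of $\mathbb G\cdot\mathcal I$ at $\mathcal I$.

Choose a subspace of matrix tuples $a=(\mathbf A_k)$, defined over $\mathbb R$, that $a\mapsto\sum_k\mathcal I\times_k\mathbf A_k$ maps isomorphically onto $\mathbb S$. Put $g(a)=(\mathbf I+\mathbf A_k)_k$. By the inverse function theorem,
$$(a,x,y)\longmapsto g(a)\cdot(\Psi(x)+y),\qquad x\in\mathbb T,\ y\in\mathbb Y,$$
is an analytic chart at $\mathcal I$.

Over $\mathbb C$, the orbit is open in its closure, so near $\mathcal I$ the set $\mathsf F$ is a manifold of dimension $\dim\mathbb S$. It contains the manifold $\{x=y=0\}$ of the same dimension, so the two agree near $\mathcal I$. The real case follows by restricting the chart to real points.

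*Step 3: the rank conditions.* Suppose that $\mathcal Y=\Psi(x)+y\in\mathsf U$ and that $\eta=\|x\|+\|y\|$ is small. We must show that $\tau=\|y\|+c(x)$ vanishes.

Fix a balanced $S$, and write $S$-unfoldings in block form with respect to $W_S$ and $W_{S^c}$. Near $\mathcal I$, an unfolding of rank at most $\rho_S$ satisfies
$$\mathbf X_{22}=\mathbf X_{21}\mathbf X_{11}^{-1}\mathbf X_{12}.$$
The derivative of the right side is $O(\eta)$ within distance $O(\eta)$ of $\mathcal I$. Both $\mathcal Y$ and $\Psi_S(x)$ satisfy this equation, and their difference is $O(\tau)$ by Lemma 3(b). Hence $\pi_S(\mathcal Y-\Psi_S(x))=O(\eta\tau)$. Applying Lemma 3(b) again gives
$$\pi_S\Big(y+\sum_{t\prec u}\varepsilon_S(t,u)[x_t,x_u]\Big)=O(\eta\tau).\tag{3.2}$$

Let $t=\{i,j,k\}\prec u=\{i,j,l\}$. Matrix commutators are traceless, so $[x_t,x_u]\in\mathbb H_{P(t,u)}$, where $P(t,u)$ consists of the five edges of $t$ and $u$. This pattern is split, and it determines $\{t,u\}$.

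If a split pattern $P$ is not of this form, (3.1) and (3.2) give $y_P=O(\eta\tau)$. If $P=P(t,u)$, take balanced $S,S'$ as in Lemma 3(c). Condition (3.1) holds for both, so
$$y_P=O(\eta\tau)\qquad\text{and}\qquad y_P+[x_t,x_u]=O(\eta\tau).$$
Summing over the patterns yields $\tau=O(\eta\tau)$, with a constant independent of $x$ and $y$. For small $\eta$ this forces $\tau=0$. ∎

The appearance of commuting local operators has an analogue in the quantum Markov networks of Brown and Poulin [12]. Their hypothesis is conditional independence, whereas ours is a set of rank bounds.

### 3.3. Consequences for the FCTN nuclear norm

**Corollary 1.** Let $\mathcal X_0$ be an injective FCTN tensor.

(a) Near $\mathcal X_0$, the balanced rank bounds imply all the unbalanced ones.

(b) $\mathsf U=\mathsf F$ near $\mathcal X_0$ if and only if the edges with $R_e\ge2$ contain no triangle.

(c) If they contain a triangle, there is a real curve $\mathcal X(\theta)$ through $\mathcal I$ on which all singular values of all unfoldings are constant, although $\mathcal X(\theta)\notin\mathsf F$ for small $\theta\ne0$.

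**Proof.** Part (a) is immediate from Theorem 1. For (b), note that $\mathsf C$ contains each $\mathbb H_t$, so $\mathsf C=\{0\}$ exactly when all $\mathbb H_t$ vanish.

For (c), let $x_t$ be a tensor product of three nonzero real skew-symmetric matrices, and put $\mathcal X(\theta)=\exp(\theta x_t)$. For every $S$, the operator $L_t^S$ is skew-symmetric and $\mathcal X(\theta)=\exp(\theta L_t^S)\mathcal I$. The $S$-unfolding therefore changes by an orthogonal factor. On the other hand, $\mathcal X'(0)=x_t$ is orthogonal to the tangent space $\mathbb S$ of $\mathsf F$. ∎

Part (b) gives a local converse of Lemma 1 for tensor rings of order at least four and for all bipartite networks. Part (c) shows that, in the presence of a triangle, no function of the singular values of the unfoldings detects membership in $\mathsf F$. This includes every reweighted or nonconvex version of the FCTN nuclear norm.

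## 4. The number of missed parameters

From now on, all bond sizes equal $R\ge2$, and dimensions are taken over $\mathbb C$. Put
$$m=R^2-1,\qquad s=\lfloor R^2/4\rfloor,\qquad\delta(N,R)=\dim\mathsf C.$$
Since $\mathsf C$ is a cone, Theorem 1 shows that $\delta(N,R)=\dim_{\mathcal X_0}\mathsf U-\dim\mathsf F$ at every injective FCTN tensor $\mathcal X_0$.

### 4.1. Two families in the commuting cone

For $e\subset t$, view $x_t$ as a third-order tensor in $\mathfrak{sl}_R^{\otimes3}$, and let $A_{e,t}\subset\mathfrak{sl}_R$ be the column space of its unfolding along $e$. Then $x_t=\sum_ia_i\otimes b_i$, where $(a_i)$ is a basis of $A_{e,t}$ and the $b_i$ are linearly independent. If $t$ and $u$ share $e$, then $[x_t,x_u]=\sum_{i,j}[a_i,a_j']\otimes b_i\otimes b_j'$. Hence
$$x\in\mathsf C\iff[A_{e,t},A_{e,u}]=0\ \text{ whenever $t\ne u$ share $e$}.\tag{4.1}$$
This reduction to the shared factor is the observation used by Bravyi and Vyalyi [11].

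*Packing families.* For a packing $\mathcal D$, the linear space $\mathbb H_{\mathcal D}=\bigoplus_{t\in\mathcal D}\mathbb H_t$ lies in $\mathsf C$. Its dimension is $|\mathcal D|m^3$.

*Schur families.* For a subspace $L\subset\mathbb C^R$, let $\mathfrak n(L)=\{a:a\mathbb C^R\subset L,\ aL=0\}$. All products in $\mathfrak n(L)$ vanish. These spaces, with the scalars adjoined, include Schur's commutative algebras of maximal dimension [13].

Given integers $0<p_e<R$, let $\mathsf C(p)$ be the set of $x$ for which there are subspaces $L_e$ of dimension $p_e$ with $x_t\in\bigotimes_{e\subset t}\mathfrak n(L_e)$ for all $t$. This subset of $\mathsf C$ is closed and irreducible, being the proper image of a vector bundle over a product of Grassmannians. A general point determines $L_e$ as the span of $A_{e,t}\mathbb C^R$. With $s_e=p_e(R-p_e)$, we therefore have
$$\dim\mathsf C(p)=\sum_t\prod_{e\subset t}s_e+\sum_es_e\le\binom N3s^3+\binom N2s.\tag{4.2}$$
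Equality holds exactly when every $p_e$ is $\lfloor R/2\rfloor$ or $\lceil R/2\rceil$.

### 4.2. The exact dimension

**Theorem 2.** For every $N\ge4$ there is $R_0(N)$ such that, for all $R\ge R_0(N)$,
$$\delta(N,R)=\begin{cases}\nu(N)\,(R^2-1)^3,&N\le65,\\[4pt] \dbinom N3\lfloor R^2/4\rfloor^3+\dbinom N2\lfloor R^2/4\rfloor,&N\ge66.\end{cases}$$
For $N\le65$, the irreducible components of $\mathsf C$ of this dimension are exactly the spaces $\mathbb H_{\mathcal D}$ with $\mathcal D$ a maximum packing. For $N\ge66$, they are exactly the families $\mathsf C(p)$ attaining equality in (4.2).

When $N\equiv1,3\pmod6$, the maximum packings are the Steiner triple systems. For $N=7$, for example, the largest components correspond to the 30 labeled Fano planes.

**Proof.** We bound the dimension by a polynomial optimization problem, solve that problem, and then remove the error term in each range of $N$. In this proof $N$ is fixed and $R\to\infty$.

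*Step 1: reduction to an optimization problem.* We need a version of Schur's bound [13] for two subspaces. Its proof uses the fixed-point method that [17] applies to nilpotent subspaces.

**Lemma 4.** If subspaces $A,B\subset\mathfrak{sl}_R$ satisfy $[A,B]=0$, then $\sqrt{\dim A}+\sqrt{\dim B}\le R$.

*Proof of Lemma 4.* We may assume that both are nonzero. Commuting pairs of given dimensions form a projective variety. By Borel's theorem, we may assume that $A$ and $B$ are stable under conjugation by invertible upper triangular matrices. Each is then spanned by diagonal matrices and off-diagonal matrix units $E_{ij}$. By Engel's theorem, each contains a nonzero matrix commuting with all $E_{ij}$, $i<j$. Hence both contain $E_{1R}$.

Let $\mathrm{row}(A)$ and $\mathrm{col}(A)$ be the sets of row and column indices of the off-diagonal units in $A$. A diagonal $h\in A$ commutes with $E_{1R}\in B$, so $h_{11}=h_{RR}$. If $h_{ii}\ne h_{11}$, taking commutators of $h$ with $E_{1i}$ and $E_{iR}$ shows that both units lie in $A$.

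It follows that the injective map $a\mapsto a-a_{11}\mathbf I$ sends $A$ to matrices supported on $\mathrm{row}(A)\times\mathrm{col}(A)$. Thus $\dim A\le|\mathrm{row}(A)||\mathrm{col}(A)|$, and likewise for $B$.

Since $[E_{ij},E_{jk}]\ne0$ for off-diagonal units, $\mathrm{col}(A)$ is disjoint from $\mathrm{row}(B)$, and $\mathrm{row}(A)$ is disjoint from $\mathrm{col}(B)$. The Cauchy–Schwarz inequality gives
$$\big(\sqrt{\dim A}+\sqrt{\dim B}\big)^2\le\big(|\mathrm{row}(A)|+|\mathrm{col}(B)|\big)\big(|\mathrm{col}(A)|+|\mathrm{row}(B)|\big)\le R^2.\qquad\square$$

Partition $\mathsf C$ into strata according to the numbers $d_{e,t}=\dim A_{e,t}$, and put $z_{e,t}=\sqrt{d_{e,t}}/R$. By (4.1) and Lemma 4, $z$ lies in the polytope
$$Q=\{z:\ 0\le z_{e,t}\le1,\quad z_{e,t}+z_{e,u}\le1\text{ for }t\ne u\}.$$
The subspaces $A_{e,t}$ vary in Grassmannians of dimension $O(R^4)$, and $x_t\in\bigotimes_{e\subset t}A_{e,t}$. So the stratum has dimension at most
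$$R^6f(z)+O(R^4),\qquad f(z)=\sum_t\prod_{e\subset t}z_{e,t}^2.\tag{4.3}$$

*Step 2: the maximizers of $f$.*

**Lemma 5.** For $N\le65$, $\max_Qf=\nu(N)$, and every maximizer has a maximum packing $\mathcal D$ such that $z_{e,t}=1$ whenever $e\subset t\in\mathcal D$. For $N\ge66$, $\max_Qf=\binom N3/64$, and the only maximizer is $z\equiv\frac12$.

*Proof of Lemma 5.* Call $Z\in Q$ an *assignment* if each edge $e$ is either *given* to one triangle $t$, meaning $Z_{e,t}=1$ and all other $Z_{e,u}=0$, or *halved*, meaning all $Z_{e,t}=\frac12$.

Round any $z\in Q$ to a random assignment, independently on each edge. If some $z_{e,t}>\frac12$, give $e$ to $t$ with probability $2z_{e,t}-1$. In all other cases, halve $e$. Then $z_{e,t}\le\mathbb EZ_{e,t}$, so
$$f(z)\le\sum_t\prod_{e\subset t}\mathbb E[Z_{e,t}^2]=\mathbb Ef(Z).$$
If $z$ is a maximizer, every outcome of positive probability is therefore optimal. For a triangle $t$ that contributes positively in such an outcome, equality forces $z_{e,t}^2=\mathbb E[Z_{e,t}^2]$, and hence $Z_{e,t}=z_{e,t}$, on its three edges. It thus suffices to prove the lemma for optimal assignments.

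Fix one. Call a triangle *live* if it contributes positively, and call an edge *common* if it lies in at least two live triangles. Common edges are halved. By optimality, an edge lying in exactly one live triangle is given to it. A live triangle with $j$ common edges therefore contributes $4^{-j}$.

Distribute this contribution equally among its noncommon edges if $j\le2$, and among all three edges if $j=3$. For $j=0,1,2,3$, each receiving edge gets $\frac13,\frac18,\frac1{16},\frac1{192}$, respectively.

Let $N\ge66$. Every edge receives at most $(N-2)/192$, so $f\le\binom N3/64$. This value is attained at $z\equiv\frac12$. It exceeds $\nu(N)$: we have $715>704$ for $N=66$, and $\nu(N)\le\frac13\binom N2$ settles $N>66$. An optimal assignment therefore has a common edge. That edge receives exactly $(N-2)/192$, so all triangles through it have three common edges. Repeating this argument shows that every edge is common.

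Let $N\le65$. Packings give $\max f\ge\nu(N)$. If there is no common edge, the live triangles form a packing and we are done. So suppose that $\{i,j,k\}$ and $\{i,j,l\}$ are both live. We derive the contradiction $f<\nu(N)$.

At a vertex $v$, let $n_0$ count the edges in no live triangle, and let $n_2$ count the common edges. Let $n_1$ count the noncommon edges whose live triangle has a common edge. The remaining edges at $v$ come in pairs, so $n:=n_0+n_1+n_2\equiv N-1\pmod2$. Moreover, $n_1+n_2$ is never $1$. It is at least $3$ at $i$ and $j$, and at least $2$ at $k$ and $l$.

A common edge at $v$ receives at most $(n_2-1)/192$. Charge half of each edge's shortfall from $\frac13$ to each of its endpoints. This gives
$$384\Big(\tfrac13\tbinom N2-f\Big)\ge\sum_v\varphi(v),\qquad \varphi=64n_0+40n_1+n_2(65-n_2).$$

- If $N$ is even, then $n$ is odd and $n_2\le63$. We have $\varphi=64$ when $n=1$, and $\varphi\ge120$ when $n\ge3$. The latter holds at $i,j,k,l$. Hence $\sum\varphi\ge64N+224>384(\frac N6+\frac13)$.
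- If $N$ is odd and some vertex has $n_2\ge63$, then at least $64$ vertices have $1\le n_2\le64$, and each of them has $\varphi\ge64$. Hence $\sum\varphi>512=384\cdot\frac43$.
- If $N$ is odd and $n_2\le62$ everywhere, then $n\ge4$ and $n_2\ge1$ at $i$ and $j$. There $\varphi$ is at least $184$, $206$ or $186$, according as $n_2=1$, $n_2=2$ or $n_2\ge3$. At $k$ and $l$ we have $\varphi\ge80$. Hence $\sum\varphi\ge528>512$.

In each case, Lemma 2 gives $f<\nu(N)$. $\square$

The families of Section 4.1 attain the dimensions claimed in the theorem. Consider any stratum of at least that dimension. By (4.3) and Lemma 5,
$$f(z)\ge\max_Qf-O(R^{-2}).\tag{4.4}$$
By compactness, $z$ is within $o(1)$ of a maximizer, uniformly over such strata.

*Step 3: the range $N\le65$.* There is a maximum packing $\mathcal D$ with $z_{e,t}=1-o(1)$ whenever $e\subset t\in\mathcal D$. Every triangle $u\notin\mathcal D$ has an edge covered by $\mathcal D$. Let $\xi$ be the largest $z_{e,u}$ over all such triangles and covered edges. Then $\xi=o(1)$, and
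$$f(z)\le\nu(N)-1+(1-\xi)^2+\tbinom N3\xi^2\le\nu(N)-\xi$$
for large $R$. The $d_{e,u}$ are integers, so either $\xi=0$ or $\xi\ge1/R$. The second case contradicts (4.4). Thus $x_u=0$ for all $u\notin\mathcal D$, and the stratum lies in $\mathbb H_{\mathcal D}$.

*Step 4: the range $N\ge66$.* Write $z_{e,t}=\frac12+w_{e,t}$, so that $w=o(1)$. On each edge, any two coordinates of $w$ have nonpositive sum, and there are at least three coordinates. Hence $\sum_{e,t}w_{e,t}\le-\frac13\|w\|_1$. Taylor expansion gives
$$f(z)=\tfrac1{64}\tbinom N3+\tfrac1{16}\sum_{e,t}w_{e,t}+O(\|w\|_1^2).$$
Together with (4.4), this yields $\|w\|_1=O(R^{-2})$. Therefore $d_{e,t}\ge R^2/4-O(1)$ for all $e\subset t$.

**Lemma 6.** Fix $\gamma>0$ and let $R$ be sufficiently large. Suppose that $q\ge3$ subspaces $A_1,\dots,A_q\subset\mathfrak{sl}_R$ have dimensions at least $R^2/4-\gamma$, and that $[A_i,A_j]=0$ for $i\ne j$. Then they all lie in a single $\mathfrak n(L)$.

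*Proof of Lemma 6.* Lemma 4, applied to $A_1+A_2$ and $A_3$, gives $\dim(A_1+A_2)\le R^2/4+\gamma+1$. So $D=A_1\cap A_2$ has dimension at least $R^2/4-\gamma'$, where $\gamma'=3\gamma+1$. The space $D$ commutes with every $A_i$, and in particular with itself.

Suppose that an element of $D$ has two distinct eigenvalues. Then $\mathbb C^R$ is a direct sum of two nonzero $D$-invariant subspaces. By Lemma 4 with $A=B$, a commutative space of $p\times p$ matrices has dimension at most $p^2/4+1$. This gives $\dim D\le((R-1)^2+1)/4+2$, which is too small. Thus the elements of $D$, being traceless, are nilpotent. Since they commute, every product of $R$ of them vanishes.

Let $L$ be the span of $D\mathbb C^R$, and let $v_1,\dots,v_b$ be a basis of a complement $W$. Then $\mathbb C^R=W+DW+D^2W+\cdots$, so an element of $D$ that kills $W$ is zero. As in Gustafson's proof of Schur's theorem [18], the map $a\mapsto(av_1,\dots,av_b)$ embeds $D$ in $L^b$. Since $\dim L^b=b(R-b)\le R^2/4$, the image has codimension at most $\gamma'$, and $|b-R/2|\le\sqrt{\gamma'}$.

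Form $\lfloor b/2\rfloor>\gamma'$ disjoint pairs of basis vectors. By the codimension bound, for some pair $(v,v')$ the map $a\mapsto(av,av')$ sends $D$ onto $L\oplus L$. Every element of $D$ is then the sum of an element killing $v$ and an element killing $v'$. If $av=0$, then $aL=aDv=Dav=0$, and the same holds for $v'$. Thus $D\subset\mathfrak n(L)$, with codimension at most $\gamma'$.

Finally, let $h\in A_i$. It commutes with $D$, so it preserves $L$ and induces maps $h'$ on $L$ and $h''$ on $\mathbb C^R/L$. The operator $a\mapsto h'a-ah''$ on $\mathfrak n(L)=\mathrm{Hom}(\mathbb C^R/L,L)$ kills $D$, so its rank is at most $\gamma'$.

If $h'$ were not scalar, we could choose $\ell\in L$ with $\ell$ and $h'\ell$ independent. The operator would be injective on the maps with image in $\mathbb C\ell$, so its rank would be at least $b>\gamma'$. By transposition, a nonscalar $h''$ would give rank at least $R-b>\gamma'$. So both are scalar, and the rank bound makes the two scalars equal. They vanish because $\operatorname{tr}h=0$. Hence $h\in\mathfrak n(L)$. $\square$

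Applying Lemma 6 on every edge shows that the stratum lies in the union of the families $\mathsf C(p)$.

Every irreducible component of $\mathsf C$ has a dense subset in one stratum. So every component of at least the claimed dimension lies in some $\mathbb H_{\mathcal D}$ if $N\le65$, and in some $\mathsf C(p)$ if $N\ge66$. Comparing dimensions with Section 4.1 completes the proof. ∎

Both families have Zariski-dense real points, so Theorem 2 also gives the real dimension.

## 5. Fourth-order tensors

Color and hyperspectral videos have order four. In this case the count holds for every bond size, and we can also bound the gap in FCTN rank from below.

### 5.1. The dimension for every bond size

**Theorem 3.** For every $R\ge2$, $\delta(4,R)=(R^2-1)^3$. The components of this dimension are the four spaces $\mathbb H_t$.

**Proof.** It suffices to show that a stratum with $k\ge2$ nonzero $x_t$ has dimension less than $m^3$. Any two of these $k$ triangles share an edge, and each edge lies in just two triangles.

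If $R=2$, two nonzero commuting subspaces of $\mathfrak{sl}_2$ are the same line. The dimension is then at most $k\,3^{4-k}+2\binom k2$. For $k=2,3,4$ this equals $20,15,16$, all less than $27$.

Let $R\ge3$. On a shared edge, Lemma 4 and $d_{e,t},d_{e,u}\ge1$ give
$$d_{e,t}+d_{e,u}\le\mu:=(R-1)^2+1\le m-3.$$
Let each shared edge independently select at most one of its triangles, choosing $t$ with probability $d_{e,t}/\mu$. At most one triangle can be selected by all of its $k-1$ shared edges. Summing over the $k$ triangles, we obtain
$$\sum_t\ \prod_{e\subset t\text{ shared}}d_{e,t}\le\mu^{k-1}.$$
Each subspace on a shared edge varies in a Grassmannian of dimension at most $m^2/4$. Allowing all of $\mathfrak{sl}_R$ on the other edges, the stratum has dimension at most
$$\mu^{k-1}m^{4-k}+\tbinom k2m^2/2.$$
This is at most $(m-3)m^2+m^2/2$ for $k=2$, and at most $(m-3)^2m+3m^2$ for $k\ge3$. Both are less than $m^3$, since $m\ge8$. ∎

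Counting star patterns recovers the known formula [6]
$$\dim\mathsf F=\sum_kI_k\hat R_k-\sum_e(R_e^2-1)-(N-1).$$
In the synthetic setting of [1] with $I_k=20$ and $R=2$, the FCTN model thus has dimension $619$. The unfolding variety has dimension $646$ at each injective FCTN tensor.

### 5.2. A gap in FCTN rank

**Proposition 1.** Let $N=4$. Arbitrarily close to any injective FCTN tensor with bond size $R$, there is a tensor with the same rank in every unfolding that is not a limit of FCTN tensors whose bond sizes are all below $(R^4/4)^{1/3}$.

**Proof.** By invariance we may start from $\mathcal I$. Replace its identity factors on $t=\{1,2,3\}$ by a nearby $\psi\in\bigotimes_{e\subset t}M_e$. The construction of $L_t^S$ applies to $\psi$ and gives an invertible operator acting on one side of the partition. All unfolding ranks are therefore unchanged.

Suppose that the new tensor is a limit of FCTN tensors with bond sizes at most $R'$. Restrict each mode to $V_k$, and set the indices on all edges containing vertex $4$ equal to $1$. These are mode products, so $\psi$ is such a limit in the space of $R^2\times R^2\times R^2\times1$ tensors. Those limits lie in a variety of dimension at most $(3R^2+1)R'^3$. For generic $\psi$ this requires $4R^2R'^3\ge R^6$. ∎

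### 5.3. Discussion

*Influence of the bond size.* We have not computed $R_0(N)$ for $N\ge5$, but some restriction on $R$ is necessary. For $R=2$, choose a line in $\mathfrak{sl}_2$ for every edge, and take each $x_t$ in the product of its three lines. This family has dimension $\binom N3+2\binom N2$, which exceeds the formula of Theorem 2 when $N\ge24$.

*Scope.* Theorem 1 is local and assumes injective cores. It does not describe components of $\mathsf U$ that avoid the injective FCTN tensors, or the case $I_k<\hat R_k$.

*Relation to recovery.* The results do not decide whether (1.1) recovers a given tensor. They show that the rank conditions relaxed by the convex model of [1] define a strictly larger class than the factorization used by its nonconvex model, and they identify the difference locally.

## 6. Conclusion

Near an injective FCTN tensor, the balanced unfolding rank bounds describe the FCTN format enlarged by commuting triangle operators. They characterize the format locally exactly when the nontrivial bonds contain no triangle. For equal and sufficiently large bond sizes, we determined the dimension of this enlargement and its largest components. These are indexed by maximum triangle packings up to order $65$, and they are Schur families from order $66$ onward.
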